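# PERTURBATIONS THAT IMPROVE METRIC REGULARITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dontchev and Lewis showed that the sensitivity of the regularity modulus to additive perturbations is the square of the modulus. This rate is realized by perturbations that make the mapping less regular. We determine how far the formula extends to perturbations that make it more regular. For a surjective linear system of $m$ equations, in arbitrary norms, the modulus can always be decreased at $1/m$ of the full rate. This fraction is best possible, and it is exact for Hadamard matrices in the maximum norm. All invertible operators on a Banach space can be improved at a fixed fraction of the full rate if and only if the space is isomorphic to a Hilbert space, and at the full rate if and only if it is a Hilbert space. For regular Lipschitz mappings the guaranteed fraction is the reciprocal of the relative condition number. Logarithmic spirals show that nothing better holds, even in the Euclidean plane.

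**Key words:** metric regularity, regularity modulus, level-2 condition number, Hadamard matrix, Banach–Mazur distance, logarithmic spiral.

**AMS 2020 Subject Classification:** Primary: 49J53; Secondary: 15A12, 46C15, 90C31.

## 1 Introduction

A small change in the data of an equation can make it harder to solve, or easier. For a square matrix in the Euclidean norm the two effects have the same size. A perturbation of small norm $t$ can lower the least singular value by $t$, and adding $t$ times the orthogonal polar factor raises it by $t$. The first fact has been extended to arbitrary norms and to nonlinear mappings. This paper asks what remains of the second.

Throughout, $X$ and $Y$ are nonzero real Banach spaces. For a mapping $f:X\to Y$ continuous near $\bar x$, the *regularity modulus* $\operatorname{reg} f(\bar x)$ is the infimum of the constants $c>0$ such that
$$d(x,f^{-1}(y))\le c\,\|y-f(x)\|\quad\text{for all $(x,y)$ near $(\bar x,f(\bar x))$.}$$
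The mapping is *metrically regular* at $\bar x$ when the modulus is finite. We write $\operatorname{sur} f(\bar x)=1/\operatorname{reg} f(\bar x)$, and $\operatorname{lip} f(\bar x)$ for the infimum of the Lipschitz constants of $f$ on neighborhoods of $\bar x$. For an operator $A\in\mathcal L(X,Y)$ we omit the point. If $A$ is invertible then $\operatorname{reg}A=\|A^{-1}\|$, and $\operatorname{sur}A$ is the distance from $A$ to the noninvertible operators.

We recall three known results, in their single-valued forms.

**Theorem 1.1.** (Banach lemma, [4], [3, Thm 1.6]) *If $f$ is continuous near $\bar x$ and $g$ is Lipschitz near $\bar x$, then*
$$\operatorname{sur}(f+g)(\bar x)\ge \operatorname{sur} f(\bar x)-\operatorname{lip} g(\bar x).$$

**Theorem 1.2.** (worst perturbations, [11]) *If $f$ is continuous near $\bar x$ and $0\le t\le\operatorname{sur} f(\bar x)<\infty$, then equality holds in Theorem 1.1 for some $g$ with $\operatorname{lip} g(\bar x)=t$.*

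Gfrerer and Kruger [7] extended Theorem 1.2 to set-valued mappings between Asplund spaces.

**Theorem 1.3.** (sensitivity of the modulus, [3, Cor. 2.6, Thm 2.7]) *Let $X$ and $Y$ be finite-dimensional, and let $f$ be Lipschitz near $\bar x$ and metrically regular there. Then*
$$\limsup_{0<\operatorname{lip} g(\bar x)\to0}\frac{|\operatorname{reg}(f+g)(\bar x)-\operatorname{reg} f(\bar x)|}{\operatorname{lip} g(\bar x)}=(\operatorname{reg} f(\bar x))^2 .$$
*The same holds in all Banach spaces when $f$ and $g$ are linear.*

This is a form of Demmel's principle [2] that the condition number of the condition number is the condition number; see also Higham [10] and Cheung and Cucker [1]. By Theorem 1.2, the upper limit is reached by increasing the modulus. To measure how fast the modulus can decrease, we define the *improvement ratio* of a regular Lipschitz mapping:
$$\operatorname{imp} f(\bar x)=\limsup_{0<\operatorname{lip} g(\bar x)\to0}\frac{\operatorname{sur}(f+g)(\bar x)-\operatorname{sur} f(\bar x)}{\operatorname{lip} g(\bar x)}. \tag{1.1}$$
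Equivalently,
$$\limsup_{0<\operatorname{lip} g(\bar x)\to0}\frac{\operatorname{reg} f(\bar x)-\operatorname{reg}(f+g)(\bar x)}{\operatorname{lip} g(\bar x)}=\operatorname{imp} f(\bar x)\cdot(\operatorname{reg} f(\bar x))^2. \tag{1.2}$$
Thus the rate in Theorem 1.3 is attained in both directions exactly when $\operatorname{imp} f(\bar x)=1$. The ratio is unchanged when $f$ is multiplied by a positive constant. A first bound involves the *relative condition number* $\kappa=\operatorname{lip} f(\bar x)\cdot\operatorname{reg} f(\bar x)$.

**Proposition 1.4.** (rescaling) *If $f$ is Lipschitz near $\bar x$ and metrically regular there, then $1/\kappa\le\operatorname{imp} f(\bar x)\le1$.*

**Proof.** For the first inequality take $g=\varepsilon f$ with $\varepsilon\downarrow0$. For the second apply Theorem 1.1 to $f+g$ and $-g$. □

The results of [3] also cover set-valued mappings, but there even rescaling is unavailable. For instance, let $F(x)=\{y:|y|\le x\}$ on the real line. Adding $bx$ with $|b|<1$ changes the modulus at the origin from $1$ to $1/(1-|b|)$. We therefore keep to single-valued Lipschitz mappings.

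For isomorphic spaces $X$ and $Y$, put
$$\gamma(X,Y)=\inf\{\operatorname{imp}A: A\in\mathcal L(X,Y)\text{ invertible}\}.$$
Let $\delta(X)\in[1,\infty]$ be the Banach–Mazur distance from $X$ to Hilbert space. This is the infimum of the numbers $a$ for which some inner product norm satisfies $|x|\le\|x\|\le a|x|$ on $X$. Passing to a quotient does not increase $\delta$, and $\delta(X^*)=\delta(X)$. John's theorem [12] gives $\delta(X)\le\sqrt{\dim X}$.

In Section 2 we prove that every surjective operator satisfies
$$\operatorname{imp}A\ge\frac1{\delta(X)\,\delta(Y)},$$
however ill-conditioned it is, and that $\operatorname{imp}A\ge 1/m$ when $\dim Y=m$. The first bound is attained for every finite-dimensional $X$ with $Y=X^*$. It is also attained for every pair of $p$-norms on $\mathbb R^n$, provided a Hadamard matrix of order $n$ exists. Such a matrix $H$ has entries $\pm1$ and orthogonal rows, so $\|H^{-1}\|=1$ in the operator norm of $\ell_\infty^n$. A perturbation of small norm $t$ can raise this number to $1/(1-t)$, but can lower it only to $1-t/n+O(t^2)$.

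In Section 3 we show that $\gamma(X,Y)>0$ exactly when $X$ and $Y$ are isomorphic to a Hilbert space, and that $\gamma(X,Y)=1$ exactly when both are Hilbert spaces. In these two sections the lower bounds use only linear perturbations, while the upper bounds hold for all Lipschitz perturbations. In Section 4 we show that for nonsmooth mappings the bound $1/\kappa$ is sharp even in Euclidean spaces of fixed dimension.

The works cited above concern the increase of the modulus or the absolute value of its change. Greif and Varah [8] decrease the spectral condition number of a matrix, under a constraint on the rank of the perturbation. We know of no earlier study of the ratio (1.1).

## 2 Improving a linear mapping

In finite dimensions, nonlinear perturbations do no better than linear ones.

**Lemma 2.1.** (passing to derivatives) *Let $X$ and $Y$ be finite-dimensional and let $h:X\to Y$ be Lipschitz near $\bar x$. Then*
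$$\operatorname{sur}h(\bar x)\le\liminf \operatorname{sur}\nabla h(x),$$
*where $x\to\bar x$ through points of differentiability. Consequently, for surjective $A\in\mathcal L(X,Y)$, the value of $\operatorname{imp}A$ is unchanged if $g$ in (1.1) is required to be linear.*

**Proof.** We may assume $h$ is regular at $\bar x$. Let $c>\operatorname{reg}h(\bar x)$, and let $x$ be a point of differentiability close to $\bar x$. For a unit vector $y$ and small $r>0$ there is $v_r$ with $\|v_r\|\le c$ and $h(x+rv_r)=h(x)+ry$. Any cluster point $v$ of $v_r$ as $r\downarrow0$ solves $\nabla h(x)v=y$. Hence $\operatorname{reg}\nabla h(x)\le c$.

Given a Lipschitz perturbation $g$, Rademacher's theorem provides points $x_k\to\bar x$ with $\nabla g(x_k)$ converging to some $B$. Then $\|B\|\le\operatorname{lip}g(\bar x)$ and $\operatorname{sur}(A+g)(\bar x)\le\operatorname{sur}(A+B)$. So whenever the quotient in (1.1) is positive for $g$, it is at least as large for $B$. Since $\operatorname{imp}A>0$, the second claim follows. □

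To improve an operator, we move its inverse toward a Tikhonov regularized inverse [16], computed in auxiliary inner products.

**Theorem 2.2.** (guaranteed improvement) *Every surjective $A\in\mathcal L(X,Y)$ satisfies*
$$\operatorname{imp}A\ge\frac1{\delta(X)\,\delta(Y)}.$$
*If $\dim Y=m<\infty$, then also $\operatorname{imp}A\ge1/m$, whatever the space $X$. Linear perturbations suffice for both bounds.*

**Proof.** Composition with the quotient map $X\to X/\ker A$ preserves both the norm and the regularity modulus of an operator. By John's theorem, it is therefore enough to prove the first bound for invertible $A$. We may assume that $\delta(X)$ and $\delta(Y)$ are finite.

Choose inner product norms with $|x|\le\|x\|\le a|x|$ on $X$ and $|y|\le\|y\|\le b|y|$ on $Y$. Let $A^\dagger$ be the adjoint for these inner products. Put $M=A^{-1}$, $\sigma=1/\|M\|$ and $\tau=a\sigma$, and define
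$$V=(A^\dagger A+\tau^2I)^{-1}A^\dagger,\qquad B=\tau^2A(A^\dagger A+\tau^2I)^{-1}.$$
Since $s/(s^2+\tau^2)\le1/(2\tau)$ for $s\ge0$, the spectral theorem bounds the Hilbert norms of $V$ and $B$ by $1/(2\tau)$ and $\tau/2$ respectively. In the original norms,
$$\|V\|\le\frac a{2\tau}=\frac{\|M\|}2,\qquad \|B\|\le\frac{b\tau}2=\frac{ab\sigma}2 .$$
Also $VA+MB=I$, that is, $MBM=M-V$. Hence, as $\varepsilon\downarrow0$,
$$(A+\varepsilon B)^{-1}=M-\varepsilon MBM+O(\varepsilon^2)=(1-\varepsilon)M+\varepsilon V+O(\varepsilon^2).$$
The norm of the right side is at most $(1-\varepsilon/2)\|M\|+O(\varepsilon^2)$. Therefore
$$\operatorname{sur}(A+\varepsilon B)-\sigma\ge\frac{\varepsilon\sigma}2-O(\varepsilon^2)\ge\frac{\|\varepsilon B\|}{ab}-O(\varepsilon^2).$$
Since $B\ne0$, we obtain $\operatorname{imp}A\ge1/(ab)$. Now let $a\downarrow\delta(X)$ and $b\downarrow\delta(Y)$. □

If $f$ is strictly differentiable at $\bar x$ with surjective derivative, then $\operatorname{imp}f(\bar x)=\operatorname{imp}\nabla f(\bar x)$ by Theorem 1.1. The same bounds thus hold for regular smooth systems. They also have a form for perturbations of any size.

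**Corollary 2.3.** (finite perturbations) *Let $\dim X=\dim Y=n<\infty$. For every $A\in\mathcal L(X,Y)$, singular or not, and every $t>0$, there is $B\in\mathcal L(X,Y)$ with $\|B\|\le t$ and*
$$\operatorname{sur}(A+B)\ \ge\ \operatorname{sur}A+\gamma(X,Y)\,t\ \ge\ \operatorname{sur}A+t/n .$$

**Proof.** Suppose first that $A$ is invertible, and let $0<c<\gamma(X,Y)$. Let $B$ maximize $\operatorname{sur}(A+B)-c\|B\|$ over $\|B\|\le t$. The maximum is at least $\operatorname{sur}A$, so $A+B$ is invertible. By Lemma 2.1 there are arbitrarily small operators $B'$ with
$$\operatorname{sur}(A+B+B')>\operatorname{sur}(A+B)+c\|B'\|.$$
Maximality forces $\|B\|=t$, and so $\operatorname{sur}(A+B)\ge\operatorname{sur}A+ct$. By compactness we may let $c\uparrow\gamma(X,Y)$, and then approximate a singular $A$ by invertible operators. The last inequality is Theorem 2.2. □

Taking $A=0$ gives an isomorphism $B$ with $\|B\|\,\|B^{-1}\|\le1/\gamma(X,Y)$. Transporting inner products by $B$, we deduce
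$$\gamma(X,Y)\le\min\Big\{\frac{\delta(X)}{\delta(Y)},\frac{\delta(Y)}{\delta(X)}\Big\}\qquad(\dim X=\dim Y<\infty). \tag{2.1}$$
So for spaces of equal finite dimension, Theorem 2.2 is sharp whenever one of the two norms is Euclidean. We next show that both factors $\delta(X)$ and $\delta(Y)$ can be lost at once.

**Proposition 2.4.** (dual pairs) *For every finite-dimensional $X$ there is a symmetric positive definite $A\in\mathcal L(X,X^*)$ with $\operatorname{imp}A=\delta(X)^{-2}$.*

**Proof.** For symmetric positive definite $A$, put $|x|^2=\langle Ax,x\rangle$. The Cauchy–Schwarz inequality and duality give
$$\|A\|=\max_{x\ne0}\frac{|x|^2}{\|x\|^2},\qquad\|A^{-1}\|=\max_{x\neq0}\frac{\|x\|^2}{|x|^2}.$$
Hence all such operators satisfy $\operatorname{sur}A\le\|A\|/\delta(X)^2$. By compactness we may fix $A$ giving equality.

Let $B\in\mathcal L(X,X^*)$ be small, and put $B_s=(B+B^*)/2$. The operators $(A+B)^{-1}$ and $(A+B^*)^{-1}$ are adjoint, so they have the same norm. Their average is $(A+B_s)^{-1}+O(\|B\|^2)$. It follows that
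$$\operatorname{sur}(A+B)\le\operatorname{sur}(A+B_s)+O(\|B\|^2).$$
Since $A+B_s$ is symmetric positive definite,
$$\operatorname{sur}(A+B_s)\le\frac{\|A\|+\|B\|}{\delta(X)^2}=\operatorname{sur}A+\frac{\|B\|}{\delta(X)^2}.$$
Lemma 2.1 and Theorem 2.2 complete the proof. □

For the $p$-norms the extremal operators are explicit. They are the matrices classically used to estimate Banach–Mazur distances between the spaces $\ell_p^n$; see [17].

**Theorem 2.5.** (the $p$-norms) *Let $1\le p,q\le\infty$ and $\beta=|1/p-1/2|+|1/q-1/2|$. If $\min\{p,q\}\le2\le\max\{p,q\}$, let $A$ be the identity matrix of order $n$. Otherwise, assume that a Hadamard matrix $H$ of order $n$ exists, and let $A=H/\sqrt n$. Then, as an operator from $\ell_p^n$ to $\ell_q^n$,*
$$\operatorname{imp}A=\gamma(\ell_p^n,\ell_q^n)=n^{-\beta}.$$

**Proof.** Write $X=\ell_p^n$ and $Y=\ell_q^n$. Let $a_X|x|\le\|x\|_X\le b_X|x|$ be the sharp comparison with the standard Euclidean norm, and similarly for $Y$. Then $b_Xb_Y/(a_Xa_Y)=n^\beta$, so Theorem 2.2 gives $\gamma(X,Y)\ge n^{-\beta}$.

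Call a Euclidean unit vector $u$ *long* in $X$ if $\|u\|_X=b_X=1/\|u\|_{X^*}$, and *short* if $\|u\|_X=a_X=1/\|u\|_{X^*}$. Call it *flat* if all its entries are $\pm n^{-1/2}$. For $p\ge2$, coordinate vectors are long and flat vectors are short. For $p\le2$ the roles are reversed.

Consider two families of unit vectors. One is the coordinate basis. The other consists of all flat vectors if $A=I$, and of the rows of $A$ otherwise. The average of $uu^T$ over either family is $I/n$. In the Hadamard case, $A$ sends coordinate vectors to flat vectors and sends its rows to coordinate vectors. So in both cases the families can be named $\mathcal U$ and $\mathcal V$ in such a way that

- each $u\in\mathcal U$ is long in $X$, and $Au$ is short in $Y$;
- each $v\in\mathcal V$ is short in $X$, and $Av$ is long in $Y$.

As $A$ is orthogonal, it follows that $\operatorname{sur}A=a_Y/b_X$.

Let $B$ be small. For $u\in\mathcal U$ we have $\langle u,(A+B)^{-1}Au\rangle\le(a_Y/b_X)\operatorname{reg}(A+B)$. Averaging over $\mathcal U$ gives
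$$\frac{\operatorname{sur}A}{\operatorname{sur}(A+B)}\ge\frac1n\operatorname{tr}\big((A+B)^{-1}A\big)=1-\frac1n\operatorname{tr}(A^TB)+O(\|B\|^2).$$
For $v\in\mathcal V$ we have $\langle Av,Bv\rangle\le(a_X/b_Y)\|B\|$. Averaging over $\mathcal V$ gives the same bound for $\operatorname{tr}(A^TB)/n$. Hence
$$\operatorname{sur}(A+B)\le\operatorname{sur}A+n^{-\beta}\|B\|+O(\|B\|^2),$$
and Lemma 2.1 yields $\operatorname{imp}A\le n^{-\beta}$. □

The case $p=\infty$, $q=1$ shows that the constants $1/m$ in Theorem 2.2 and $1/n$ in Corollary 2.3 are best possible in every dimension. The case $p=q=\infty$ is the example from the introduction.

## 3 A characterization of Hilbert space

We now carry finite-dimensional examples into larger spaces. The first step is a dual certificate for the improvement ratio.

**Lemma 3.1.** (certificate) *Let $E$ and $Z$ be finite-dimensional, and let $A_0\in\mathcal L(E,Z)$ have an inverse $M_0$ of norm one. Then there is a linear functional $S$ of norm one on $\mathcal L(Z,E)$ with $S(M_0)=1$ and*
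$$S(M_0BM_0)\le\|B\|\operatorname{imp}A_0\quad\text{for all }B\in\mathcal L(E,Z).$$

**Proof.** The functionals of norm one with $S(M_0)=1$ form a compact convex set $\Sigma$, the subdifferential of the operator norm at $M_0$. As $t\downarrow0$,
$$\operatorname{reg}(A_0+tB)=\|M_0-tM_0BM_0\|+O(t^2)=1-t\min_{S\in\Sigma}S(M_0BM_0)+o(t).$$
By (1.2), $\max_{\|B\|\le1}\min_{S\in\Sigma}S(M_0BM_0)\le\operatorname{imp}A_0$. Now apply the minimax theorem. □

**Lemma 3.2.** (subspaces and quotients) *Let $X$ and $Y$ be isomorphic. Let $E$ be a subspace of $X$ and $Z$ a quotient of $Y$, with $0<\dim E=\dim Z<\infty$. Then $\gamma(X,Y)\le\gamma(E,Z)$.*

**Proof.** Fix $A_0$, $M_0$ and $S$ as in Lemma 3.1. For small $\varepsilon>0$ we construct an invertible $A\in\mathcal L(X,Y)$ with $\operatorname{imp}A\le\operatorname{imp}A_0+O(\sqrt\varepsilon)$. The implied constants below do not depend on $\varepsilon$ or on the perturbation.

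Let $Q:Y\to Z$ be the quotient map. For $C\in\mathcal L(Z,E)$ we regard $CQ$ as an operator into $X$; its norm is $\|C\|$. Choose an isomorphism $J:Y\to X$ with $\|J\|\le1$ and $J(\ker Q)\cap E=\{0\}$. To find one, start from any isomorphism $J_0$ and compose it with an automorphism of $X$ carrying a complement of $J_0(\ker Q)$ onto $E$. Such an automorphism exists because the two subspaces have the same finite dimension.

Fix a Euclidean norm $|\cdot|$ on $\mathcal L(Z,E)$, and let $C$ minimize
$$\Phi(C)=\|CQ+\varepsilon J\|-S(C)+|C-M_0|^2$$
over that space. Since $\Phi(C)\ge|C-M_0|^2-\varepsilon$ and $\Phi(M_0)\le\varepsilon$, a minimizer exists and satisfies $|C-M_0|^2\le2\varepsilon$. Put $M=CQ+\varepsilon J$, so that $\|M\|=1+O(\sqrt\varepsilon)$.

The kernel of $M$ lies in the finite-dimensional space $J^{-1}E$. On this space $M$ tends, as $\varepsilon\to0$, to the injective operator $M_0Q$. Hence $M$ is injective for small $\varepsilon$. Being a finite-rank perturbation of an isomorphism, it is invertible. Let $A=M^{-1}$.

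Now let $g:X\to Y$ be Lipschitz near $0$ with a small constant $t$. By Theorem 1.1 we can choose $c$ with $\operatorname{reg}(A+g)(0)<c<2$. By Rademacher's theorem there is a point $x\in E$, as close to $0$ as we wish, at which the restriction of $Q\circ g$ to $E$ has a derivative $B\in\mathcal L(E,Z)$. Clearly $\|B\|\le t$.

For a unit vector $y\in Y$ and small $r>0$, regularity provides $v_r\in X$ with $\|v_r\|\le c$ and
$$Av_r+w_r=y,\qquad\text{where } w_r=\frac{g(x+rv_r)-g(x)}r .$$
Since $\|w_r\|\le2t$, we have $v_r=My-Mw_r=CQy+O(\varepsilon+t)$. The vector $CQy$ lies in $E$, so the Lipschitz property of $g$ gives
$$Qw_r=BCQy+O(t(\varepsilon+t))+o(1)\qquad(r\downarrow0).$$
Also $Mw_r=CQw_r+O(\varepsilon t)$. With $D=CBC$, we obtain
$$v_r=(M-DQ)y+O(t(\varepsilon+t))+o(1).$$
Letting $r\downarrow0$ and then taking the supremum over $y$ yields
$$c\ge\|M-DQ\|-O(t(\varepsilon+t)). \tag{3.1}$$

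On the other hand, the inequality $\Phi(C)\le\Phi(C-D)$ implies
$$\|M-DQ\|\ge\|M\|-S(D)-2|C-M_0|\,|D|-|D|^2 . \tag{3.2}$$
Here $|D|=O(t)$, and
$$S(D)=S(M_0BM_0)+O(t\sqrt\varepsilon)\le t\operatorname{imp}A_0+O(t\sqrt\varepsilon).$$
Combining (3.1) with (3.2) and letting $c\downarrow\operatorname{reg}(A+g)(0)$, we find
$$\operatorname{reg}A-\operatorname{reg}(A+g)(0)\le t\big(\operatorname{imp}A_0+O(\sqrt\varepsilon)+O(t)\big).$$
Finally let $t\downarrow\operatorname{lip}g(0)$, and use (1.2) together with $\operatorname{reg}A=1+O(\sqrt\varepsilon)$. □

We shall use three facts from Banach space theory.

1. The number $\delta(X)$ is the supremum of $\delta(E)$ over the finite-dimensional subspaces $E\subset X$. This follows by taking a pointwise limit of inner products along an ultrafilter; compare [14].
2. An infinite-dimensional Banach space has subspaces $E$ of every finite dimension with $\delta(E)$ arbitrarily close to $1$ (Dvoretzky [5]).
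3. There is a finite function $\Psi$ such that $\delta(X)\le\Psi(\lambda)$ whenever $X$ is finite-dimensional and each of its subspaces is the range of a projection of norm at most $\lambda$ (Figiel, Lindenstrauss and Milman [6]).

**Corollary 3.3.** *With $\beta$ as in Theorem 2.5, we have $n^{-\beta}\le\gamma(\ell_p^n,\ell_q^n)\le2n^{-\beta}$ for every $n$. Moreover, every Banach space isomorphic to its dual satisfies $\gamma(X,X^*)=\delta(X)^{-2}$.*

**Proof.** The lower bounds come from Theorem 2.2. For the first upper bound, choose a power of two $k\in(n/2,n]$, so that a Hadamard matrix of order $k$ exists. Apply Lemma 3.2 and Theorem 2.5 with $E=\ell_p^k$ and $Z=\ell_q^k$. For the second, note that $E^*$ is a quotient of $X^*$ for each finite-dimensional $E\subset X$. Then use Lemma 3.2, Proposition 2.4 and Fact 1. □

We can now prove the characterization. The use of Dvoretzky's theorem to compare an arbitrary subspace with a Euclidean one follows Lindenstrauss and Tzafriri [15].

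**Theorem 3.4.** (two-sided sensitivity) *Let $X$ and $Y$ be isomorphic Banach spaces, and write $\gamma=\gamma(X,Y)$.*

(i) *If the spaces are infinite-dimensional, then*
$$\frac1{\delta(X)\,\delta(Y)}\le\gamma\le\frac1{\max\{\delta(X),\delta(Y)\}}.$$
*In particular, $\gamma>0$ if and only if they are isomorphic to a Hilbert space.*

(ii) *If the spaces are finite-dimensional, then $\max\{\delta(X),\delta(Y)\}\le\Psi(1/\gamma)$. Thus $\gamma$ is bounded away from zero on a family of such pairs if and only if $\delta(X)$ and $\delta(Y)$ are bounded on it.*

(iii) *In every dimension, $\gamma=1$ if and only if $X$ and $Y$ are Hilbert spaces.*

**Proof.** All the lower bounds on $\gamma$ come from Theorem 2.2.

(i) Each finite-dimensional subspace of $Y^*$ is the dual of a quotient of $Y$. Given a finite-dimensional $E\subset X$, Fact 2 applied to $Y^*$ therefore provides quotients $Z$ of $Y$ with $\dim Z=\dim E$ and $\delta(Z)$ arbitrarily close to $1$. Lemma 3.2 and (2.1) give $\gamma\le1/\delta(E)$, and Fact 1 gives $\gamma\le1/\delta(X)$.

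Similarly, given a finite-dimensional quotient $Z$ of $Y$, we choose an almost Euclidean $E\subset X$ and obtain $\gamma\le1/\delta(Z)=1/\delta(Z^*)$. Fact 1 applied to $Y^*$ gives $\gamma\le1/\delta(Y)$.

(ii) Given a subspace $E\subset X$, choose $A\in\mathcal L(X,Y)$ with kernel $E$. By Corollary 2.3 there are operators $B_k$ with $\|B_k\|\le1$ and $\|(kA+B_k)^{-1}\|\le1/\gamma$. The operator $P_k=(kA+B_k)^{-1}B_k$ is the identity on $E$ and has norm at most $1/\gamma$. Moreover $kAP_k=B_k-B_kP_k$ stays bounded as $k\to\infty$. So any cluster point of $P_k$ is a projection onto $E$, and Fact 3 gives $\delta(X)\le\Psi(1/\gamma)$.

By Lemma 2.1 and passage to adjoints, $\gamma(Y^*,X^*)=\gamma$. Hence the same bound holds for $\delta(Y^*)=\delta(Y)$.

(iii) In view of (i), it remains to treat the case $\gamma=1$ in finite dimension $n\ge2$.

Fix $A\in\mathcal L(X,Y)$. Corollary 2.3 gives operators $B_t$ with $\|B_t\|\le t$ and $\operatorname{sur}(A+B_t)\ge t$. By Theorem 1.1, $\operatorname{sur}(A+sB_t/t)\ge s$ for $0<s\le t$. A cluster point $U$ of $B_t/t$ as $t\to\infty$ therefore satisfies $\|U\|\le1$ and
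$$\|Ux+\tau Ax\|\ge\|x\|\quad\text{for all }x\in X,\ \tau>0. \tag{3.3}$$
Letting $\tau\downarrow0$ shows that $U$ is an isometry.

The norm of $X$ is differentiable on a dense set, so its derivatives span $X^*$. Choose points $z_1,\dots,z_{n-1}$ at which the derivatives $z_1^*,\dots,z_{n-1}^*$ are linearly independent. Their common kernel is spanned by a unit vector $e$. Let $x^*\ne0$ vanish at every $z_i$.

Given a unit vector $y\in Y$, take $A=\langle x^*,\cdot\rangle y$ and the corresponding isometry $U$. In (3.3) put $x=z_i+v/\tau$, with $v\in X$ arbitrary, and let $\tau\to\infty$. This gives
$$\|z_i+\theta U^{-1}y\|\ge\|z_i\|\quad\text{for all real }\theta .$$
Hence $\langle z_i^*,U^{-1}y\rangle=0$ for each $i$, and so $y=\pm Ue$.

Thus every unit vector of $Y$ is the image of $e$ under a linear isometry. It follows that the isometry group of $Y$ is transitive on the unit sphere. This compact group preserves an inner product, so $Y$ is Euclidean. So is $X$, which is isometric to $Y$. □

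For example, each infinite-dimensional $L^p$ space with $p\ne2$ carries invertible operators with arbitrarily small improvement ratio. We have not determined the exact value of $\gamma(X,Y)$ for a general pair of spaces isomorphic to Hilbert space.

## 4 Improving a nonsmooth mapping

In this section all norms are Euclidean, so every regular smooth mapping has improvement ratio $1$. Without smoothness, rescaling may be the best available perturbation. This already happens for one piecewise linear equation in two unknowns.

**Proposition 4.1.** (one equation) *Let $\kappa\ge\sqrt2$, define $\varphi\in(0,\pi/4]$ by $\sin\varphi=1/\kappa$, and let*
$$f(x_1,x_2)=\operatorname{sign}(x_1x_2)\min\Big\{\frac{|x_1|}{\cos\varphi},\frac{|x_2|}{\sin\varphi}\Big\}.$$
*Then $\operatorname{sur}f(0)=1$, $\operatorname{lip}f(0)=\kappa$ and $\operatorname{imp}f(0)=1/\kappa$.*

**Proof.** The value of $\operatorname{lip}f(0)$ is clear. Put $u_\pm=(\cos\varphi,\pm\sin\varphi)$. In each closed quadrant, $|f|$ grows at unit rate along whichever of $\pm u_+,\pm u_-$ lies in that quadrant. So from any point we can raise $|f|$ at unit rate, or lower it at unit rate until we reach an axis, and from there enter a quadrant of either sign. Hence $\operatorname{sur}f(0)\ge1$.

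Let $g$ be Lipschitz near $0$ with constant $t<\tan\varphi$, and let $0<c<\operatorname{sur}(f+g)(0)$. For small $r>0$,
$$\int_0^r\frac d{ds}\big(g(su_+)-g(su_-)\big)\,ds=g(ru_+)-g(ru_-)\le\frac{2rt}\kappa .$$
So at some $s\in(0,r)$, one of the functions $g(su_+)$ and $-g(su_-)$ has a derivative $b\le t/\kappa$. Since $f(x_1,-x_2)=-f(x_1,x_2)$, we may assume it is the first. Put $z=su_+$.

For small $\theta\in\mathbb R$ and small $w\perp u_+$,
$$f(z+\theta u_++w)\le f(z)+\theta-\|w\|\tan\varphi .$$
Since $t<\tan\varphi$, it follows that
$$(f+g)(z+\theta u_++w)\le(f+g)(z)+(1+b)\theta+o(|\theta|).$$
If $r$ is small enough, then for all small $\tau>0$ the function $f+g$ takes the value $(f+g)(z)+\tau$ within distance $\tau/c$ of $z$. As $1+b>0$, this forces $c\le1+b\le1+t/\kappa$.

We conclude that $\operatorname{sur}(f+g)(0)\le1+t/\kappa$. The case $g=0$ gives $\operatorname{sur}f(0)=1$, and Proposition 1.4 completes the proof. □

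For invertible mappings the example is the logarithmic spiral
$$f_\alpha(z)=z\,e^{i\alpha\log|z|}\quad(z\in\mathbb C\setminus\{0\}),\qquad f_\alpha(0)=0,$$
with $\alpha>0$. This mapping is known to be extremal in John's problem of bounding rotation by strain [13, 9].

Put $p=1+i\alpha/2$ and $q=i\alpha/2$, and let $L=|p|+|q|$ and $\sigma=|p|-|q|=1/L$. In the variable $\zeta=\log z$ we have $f_\alpha=\exp(p\zeta+q\bar\zeta)$. The real-linear map $v\mapsto av+b\bar v$ has singular values $|a|+|b|$ and $\big||a|-|b|\big|$. Since $|f_\alpha(z)|=|z|$, the singular values of $\nabla f_\alpha$ away from the origin are $L$ and $\sigma$. The inverse of $f_\alpha$ is $f_{-\alpha}$. Hence
$$\operatorname{lip}f_\alpha(0)=L,\qquad\operatorname{sur}f_\alpha(0)=\sigma,$$
and $\kappa=L/\sigma$ takes every value in $(1,\infty)$ as $\alpha$ varies.

**Lemma 4.2.** (averaging along the spiral) *Let $g$ be Lipschitz with constant $t\le\sigma/2$ on a disc centered at $0$, with values in $\mathbb C$. Then the essential infimum of $\operatorname{sur}\nabla(f_\alpha+g)$ over the disc is at most $\sigma+t/\kappa$.*

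**Proof.** We may assume $g(0)=0$. Regard $h=g/f_\alpha$ as a function of $\zeta$ on a half-cylinder, with $\operatorname{Re}\zeta$ bounded above and $\operatorname{Im}\zeta$ taken modulo $2\pi$. It is locally Lipschitz, and $|h|\le t$. Define, almost everywhere,
$$a=\frac{\bar p}{|p|}\,(ph+h_\zeta),\qquad b=\frac{\bar q}{|q|}\,(qh+h_{\bar\zeta}).$$
Then $|a|+|b|=\|\nabla g\|\le t$. Since $t<\sigma$,
$$\operatorname{sur}\nabla(f_\alpha+g)=\big||p|+a\big|-\big||q|+b\big|.$$

We have $\big||p|+a\big|^2=(|p|+|a|)^2-2|p|(|a|-\operatorname{Re}a)$. The inequality $\sqrt{R^2-s}\le R-s/(2R)$ therefore gives
$$\big||p|+a\big|\le|p|+\operatorname{Re}a+\frac{|a|}{|p|+|a|}\,(|a|-\operatorname{Re}a).$$
The fraction is at most $\sigma/(2|p|)\le\sigma/L$. Also $|a|-\operatorname{Re}a\le t-\operatorname{Re}a-\operatorname{Re}b$ and $\big||q|+b\big|\ge|q|+\operatorname{Re}b$. Hence
$$\operatorname{sur}\nabla(f_\alpha+g)\le\sigma+\frac{\sigma t}L+\operatorname{Re}\Big[(a-b)-\frac\sigma L(a+b)\Big]. \tag{4.1}$$

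The coefficient of $h$ inside the bracket is $(|p|-|q|)-(\sigma/L)(|p|+|q|)=0$. So the bracket is a combination of the first derivatives of $h$ with constant coefficients. As $h$ is bounded and periodic in $\operatorname{Im}\zeta$, the mean of the bracket over a part of the cylinder of length $T$ is $O(1/T)$. Averaging (4.1) and letting $T\to\infty$ proves the lemma. □

**Theorem 4.3.** (rescaling is optimal for spirals) *If $\operatorname{lip}g(0)<\sigma/2$, then*
$$\operatorname{sur}(f_\alpha+g)(0)\le\operatorname{sur}f_\alpha(0)+\frac{\operatorname{lip}g(0)}\kappa,$$
*with equality when $g$ is a nonnegative multiple of $f_\alpha$. Moreover, for every $n\ge2$ and $\kappa>1$ there is a bi-Lipschitz homeomorphism of $\mathbb R^n$ whose relative condition number at $0$ is $\kappa$ and whose improvement ratio at $0$ is $1/\kappa$.*

**Proof.** For the inequality, take $t$ with $\operatorname{lip}g(0)<t\le\sigma/2$. Apply Lemma 4.2 on arbitrarily small discs, use Lemma 2.1, and let $t\downarrow\operatorname{lip}g(0)$. The equality case is immediate.

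For the last claim define $f(z,\xi)=(f_\alpha(z),\xi)$ on $\mathbb C\times\mathbb R^{n-2}$. Since $\sigma<1<L$, we have $\operatorname{sur}f(0)=\sigma$ and $\operatorname{lip}f(0)=L$. Let $g$ be Lipschitz near $0$ with constant $t\le\sigma/2$, and let $g^\xi(z)$ be the component of $g(z,\xi)$ in $\mathbb C$. For almost every small $\xi$, the mapping $g$ is differentiable at $(z,\xi)$ for almost every small $z$. At such a point, applying the transposed derivative to unit vectors of $\mathbb C\times\{0\}$ gives
$$\big(\operatorname{sur}\nabla(f+g)(z,\xi)\big)^2\le\big(\operatorname{sur}\nabla(f_\alpha+g^\xi)(z)\big)^2+t^2 .$$
By Lemmas 4.2 and 2.1,
$$\operatorname{sur}(f+g)(0)\le\sqrt{(\sigma+t/\kappa)^2+t^2}=\sigma+t/\kappa+O(t^2).$$
Together with Proposition 1.4, this gives $\operatorname{imp}f(0)=1/\kappa$. □
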